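# A Trichotomy of Rank Bounds for Tensor Rewrites with One Layer of Reductions

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor compilers apply rewrite rules to tensors of every rank. TensorRight verifies such a rule by checking it up to a computed rank bound, but for rules with reductions it needs a user-supplied bijection between the reduced elements. We ask which reduction operators admit a rank bound without hints, and we answer this for *flat* rules. In a flat rule, each side reduces reduction-free expressions over a nontrivial commutative monoid M. These expressions may use data movement and arbitrary elementwise functions, but not `iota` or `reshape`.

Consider rules with one reduction per side, each with m conditions and a fixed number n ≥ 2 of tensor accesses. The optimal rank bound is Θ(m) if M is a group of finite exponent, as for xor. It is Θ(2^m) if M is any other cancellative monoid, as for integer or real sums. For every non-cancellative M, such as max, no bound exists once m ≥ 2. For such M, validity at all ranks is moreover undecidable on a family of rules whose validity at each given rank is decidable.

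For cancellative M and linear index arithmetic, we also compute a bound on the axis sizes. This gives a complete verification procedure without hints whenever the scalar operations have a decidable universal theory.

## 1 Introduction

A tensor graph rewrite replaces one tensor expression by another, and a compiler expects it to be correct for every rank and size. TensorRight [1] made the verification of this property automatic. It shows that a counterexample of high rank can be projected onto a few axes, so that only finitely many ranks need to be sent to an SMT solver.

Reductions are the exception. An entry of `reduce`, `dot` or `conv` depends on unboundedly many input entries, and deleting an axis changes how many. TensorRight therefore asks the user for a bijection between the elements reduced on the two sides. Its authors report XLA rules for which no bijection exists, and they leave bounds on the sizes of reduced axes to future work.

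The `reduce` operator takes a binary operation ⊕ as a parameter, and the bijection method treats all choices of ⊕ alike. We ask: **for which ⊕ can a rank bound replace the hint, and how large must it be?**

**Rank bounds.** For flat rules, with a fixed number n ≥ 2 of accesses and a growing number m of conditions, the answer depends on two algebraic properties of ⊕.

| Commutative monoid | Examples | Optimal rank bound |
|---|---|---|
| group of finite exponent | xor, wrap-around addition | Θ(m) |
| other cancellative | + on ℤ or ℝ, × on nonzero reals | Θ(2^m) |
| non-cancellative | max, min, and, or, × with zero, saturating + | none |

**Size bounds.** A rank bound alone does not give a finite proof obligation, because the reduced axes still have unbounded sizes. When ⊕ is cancellative and the index arithmetic is linear, we bound these too.

This paper makes the following contributions.

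- We prove rank bounds without hints for flat rules over every cancellative monoid (§4.3).
- For such rules with linear index arithmetic, we compute size bounds that do not depend on the monoid or on the elementwise functions (§4.4).
- We prove lower bounds that match in m, using rules of the TensorRight DSL (§5.1).
- For every non-cancellative monoid, we show that no computable rank bound exists and that no sound system of checkable hints is complete (§5.2).

## 2 Background and Motivation

### 2.1 Preliminaries

We use the DSL of [1]. An *aggregated-axis* stands for any number of named axes, all treated alike. Aggregated-axes in the same *rank class* have equal rank, and their named axes are matched by canonical bijections.

A reduction-free expression without `iota` evaluates, at a symbolic index, to a scalar function of finitely many *conditions* and *accesses*. A condition is a conjunction of one predicate over all named axes of a class, or a conjunction of such statements for several classes. An access reads an input tensor at an index that is computed axis by axis. For a rule with m conditions and n_t accesses to tensor t, TensorRight uses the rank bound

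$$\max\Big(1,\ m+\sum_t \binom{n_t}{2}\Big).$$

Throughout, (M, ⊕, 0) is a commutative monoid with more than one element, which we treat as a scalar type. It is *cancellative* if v ⊕ w = v′ ⊕ w implies v = v′. In that case it embeds in an abelian group G, which we write additively. Its *exponent* is the least q ≥ 1 such that qv = 0 for all v ∈ M, or ∞ if there is none. A monoid of finite exponent is a group.

### 2.2 Need for New Bounds

Consider the rule

$$\mathsf{reduce}(+,\mathsf{const}(1,\{x\mapsto 2\}),\{x\})\ \Rightarrow\ \mathsf{reduce}(+,\mathsf{const}(2,\{x\mapsto 1\}),\{x\}).$$

It has no conditions and no accesses, so the formula above gives 1. At rank r it asserts 2^r = 2, which holds at rank 1 and fails at rank 2.

This does not affect the soundness of the tool, since the rule has no bijection hint. It does show that the bound of [1] needs the hint as a hypothesis, as the appendix of [1] assumes.

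### 2.3 Key Observation

If we can subtract, a reduction rule can be tested on inputs that are constant outside a few cells. On such inputs, the difference of the two sides is a short sum of products with one factor per axis. A short sum of products cannot vanish on every small set of axes unless it vanishes on all of them.

If we cannot subtract, a single summand can erase the difference between the two sides. A counterexample must then avoid that summand at every index. The rule has become a constraint system, and constraint systems can simulate computation.

## 3 Rewrite Rule Representation

A *position* of a rank class is a named axis together with its images under the canonical bijections. Its *configuration* is the integer tuple θ that lists all sizes, attributes and output indices at that position.

**Definition 1.** An *instance* consists of a finite nonempty set P_c of positions for each class c, and a configuration θ_a for each a ∈ P = ⊔_c P_c. The rank of c is |P_c|. Some classes may be required to have rank 1.

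An instance is *admissible* if it satisfies a fixed ∧/∨ combination of statements "φ(θ_a) holds for all a ∈ P_c". This combination expresses the precondition, the validity of the left side, and the range of the output index.

Deleting positions preserves admissibility, provided each class keeps at least one.

A *cell* is a tensor name together with coordinates (u_a)_{a∈P}. Here u_a has one integer for each aggregated-axis of that tensor in the class of a. An input X assigns a scalar to every cell. In rules that come from the DSL, cells outside a tensor's shape do not affect the result.

**Definition 2.** A *reduction* with m conditions and n accesses has the value

$$\bigoplus_{i\in\prod_{a\in P}D(\theta_a)} f\big(b_1(i),\dots,b_m(i),\,X[\alpha_1(i)],\dots,X[\alpha_n(i)]\big).$$

Its components are as follows.

- Each D(θ) is a finite set of integer tuples.
- Each condition has the form b_j(i) = ⋀_a g_j(θ_a, i_a).
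- Each α_l(i) is the cell of a fixed tensor with coordinates (e_l(θ_a, i_a))_a.
- The scalar function f takes values in M and is otherwise arbitrary.

The maps D, g_j and e_l may depend on the class of a. A rule is *flat* if each side is a ⊕-sum of finitely many reductions.

If E contains no reduction and no `iota`, then `reduce(⊕, E, ·)` has this form. So does an M-valued E itself, with a one-point domain.

For numerical sums, flat expressions are also closed under +, −, ×, data movement and further summation. A product of two sums is a sum over the product domain, and data movement only substitutes indices and adds conditions. Thus `dot` and `conv` are covered, as are sums with extra zero terms.

**Definition 3.** A *counterexample* is an admissible instance and an input on which the two sides differ. A rule is *valid* if it has none. The *first failing rank* of an invalid rule is the least k for which it has a counterexample with all ranks at most k.

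Let K_M(m, n) be the supremum of the first failing ranks of invalid flat rules with one reduction per side, each with at most m conditions and n accesses.

Thus K_M(m, n) is the best rank bound that depends only on the quantities TensorRight counts. We study equality of values. The obligations on shapes involve no reduced values and are handled as in [1].

## 4 Verification of Rewrite Rules

### 4.1 Overview of the Verification

**Theorem 1 (Trichotomy).** *Let N = 2^{m+1}(n+1)^n.*

*(a) If M has finite exponent q, whose largest prime factor is p, then*
$$m\le K_M(m,n)\le \max(1,n-1)+2p\ln(qN).$$

*(b) If M is cancellative and has infinite exponent, then*
$$2^{m+1}\le K_M(m,n)\le \max(1,n-1)+N-1.$$
*In particular, K_M(m, 0) = 2^{m+1}.*

*(c) If M is not cancellative, then K_M(m, n) = ∞ for all m, n ≥ 2.*

The upper bounds follow from Theorem 2 and the lower bounds from Theorem 4. We first show the main step on an example. The remaining proofs are in Appendix A.

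### 4.2 Bound Computation Example

Let X have sizes s, and let 0 ≤ h ≤ s. Consider the rule that splits a sum at h:

$$\mathsf{reduce}(+,X)\ \Rightarrow\ \mathsf{reduce}(+,\mathsf{slice}(X,0,h,1))+\mathsf{reduce}(+,\mathsf{slice}(X,h,s,1)).$$

By linearity, we may assume that X has a single nonzero entry y, at a cell u. The difference of the two sides is then

$$\Delta=y\Big(\prod_a\chi_1(a)-\prod_a\chi_2(a)-\prod_a\chi_3(a)\Big),$$

where χ₁(a), χ₂(a) and χ₃(a) indicate whether u_a lies in [0, s_a), [0, h_a) and [h_a, s_a), respectively.

Suppose a counterexample has rank at least 4, and no positions can be deleted from it. Name three of its positions 1, 2 and 3. At these positions, replace every χ_t(a) by χ_t(a) − λ_a. On expanding, we get Δ plus multiples of the differences at smaller instances, and those are zero. So Δ is unchanged.

Now choose λ_a = χ_a(a) for a = 1, 2, 3. All three products vanish, which is a contradiction. Ranks up to 3 therefore suffice. This rule holds at rank 1 and fails at rank 2.

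### 4.3 Bound Computation for the General Case

Let ρ range over the reductions on both sides of a flat rule. Suppose ρ has m_ρ conditions and n_ρ accesses, and put

$$n=\max_\rho n_\rho,\qquad N=\sum_\rho 2^{m_\rho}(n+1)^{n_\rho}.$$

**Theorem 2.** *Let M be cancellative. An invalid flat rule has a counterexample in which every rank is at most*
$$\max(1,n-1)+N-1.$$
*If M has finite exponent q with largest prime factor p, then N − 1 may be replaced by 2p ln(qN).*

The proof extends the example in three ways.

*Arbitrary scalar functions.* Linearity is replaced by inclusion–exclusion, which leaves at most n cells with non-default values.

*Arbitrary numbers of conditions and accesses.* On such an input, the difference of the two sides is a sum of at most N products. Each factor counts indices at one position.

*Finite exponent.* A product now vanishes as soon as q divides it. A random λ_a makes progress on many products at once, so logarithmically many positions suffice.

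### 4.4 Bounded Verification of Rewrite Rules

The *skeleton* of a flat rule is all of its data except M, the scalar types and the scalar functions. A rule is *linear* if its skeleton is given by Presburger formulas. DSL rules are linear when their attributes and preconditions are linear and their strides, dilations and interior paddings are constants. Sizes, offsets and edge paddings may be symbolic.

**Theorem 3.** *From a linear skeleton one can compute integers k and β with the following property. For every cancellative M and every choice of scalar types and functions, an invalid rule with this skeleton has a counterexample with*

- *all ranks at most k, and*
- *all configuration entries at most β in absolute value.*

Only finitely many instances lie within these bounds. In each of them the reductions can be unrolled, leaving one universally quantified equation between scalar terms.

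Validity of linear flat rules over a cancellative M is therefore decidable whenever the scalar operations have a decidable universal theory. Examples are piecewise polynomial functions over the reals, bit-vector operations, and linear integer arithmetic.

## 5 Lower Bounds

### 5.1 Optimality of the Bounds

**Theorem 4.** *Each of the following first failing ranks is attained by a flat DSL rule with one rank class and one reduction per side:*

*(a) m, for every M and m ≥ 1, with m conditions and no accesses;*

*(b) 2^{m+1}, for every cancellative M of infinite exponent and m ≥ 0, with m conditions and no accesses;*

*(c) any prescribed k ≥ 1, for every non-cancellative M, with two conditions and two accesses.*

The rule in (b) evaluates a polynomial at 2^r, where r is the rank. The rule in (c) has a counterexample only if each of k primes occurs as the period of some axis.

### 5.2 Rules Without Computable Bounds

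Part (c) leaves open the possibility of a bound that inspects the whole rule, including its constants. We exclude this too. Fix a deterministic counter machine U whose halting problem is complete for the recursively enumerable sets [11]. Let T(ω) ∈ {1, 2, …, ∞} be its running time on input ω.

**Theorem 5.** *Let M be non-cancellative. There are linear flat DSL rules R_ω, for ω ∈ ℕ, such that*

$$R_\omega\text{ has a counterexample of rank }r\iff T(\omega)\le r.$$

*The rules have one rank class, one reduction per side and Boolean inputs. They differ only in the integer literal ω.*

Validity of R_ω at a given rank r is decided by running U for r steps. However, the set of ω for which R_ω is valid at all ranks is not recursively enumerable. So no computable function of the rule is a rank bound, and no sound system of mechanically checkable hints proves all the valid R_ω.

A finite cancellative monoid is a group. Theorems 3 and 5 therefore give the following.

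**Corollary 6.** *For finite M, validity of linear flat rules with Boolean inputs is decidable if and only if M is a group.*

## 6 Discussion

**Choice of scalar type.** The classification is sensitive to how arithmetic is modeled. Sums of mathematical integers need exponentially many ranks, while sums of 32-bit integers need linearly many. Adjoining an absorbing value to the reals, such as ∞ or NaN, removes every computable bound.

**Need for flatness.** Theorem 2 does not extend to arbitrary functions applied after a sum. Over the integers, take the expression `bad` from the proof of Theorem 5 and form the rule

$$\big(\mathsf{reduce}(+,\mathsf{select}(\mathit{bad},1,0))>0\big)\ \Rightarrow\ \mathsf{true}.$$

It has the same counterexamples as R_ω. One comparison after the sum is enough to lose computability.

## 7 Related Works

**Automated verification of tensor rewrites.** TensorRight [1] is the closest work. Aggregated-axes, rank classes, the canonical form and the projection of counterexamples all come from it. Axon [10] verifies transformations for arbitrary sizes at a known rank, and it handles sums through axioms. Prism [16] uses axioms that are not intended to be complete. SPORES [14] gives a complete normal form for sum-product expressions with a fixed number of indices and no index arithmetic. Theorem 3 covers all ranks, linear index arithmetic and arbitrary functions under the sum.

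**Aggregate queries and conservation laws.** Cohen, Nutt and Sagiv [7] reduce equivalence of aggregate queries to small databases. Lemma A.1 is the same kind of inclusion–exclusion argument, which is also familiar from additive conservation laws of cellular automata [9]. Formenti, Kari and Taati [8] separate group-valued from semigroup-valued conservation laws, and they prove non-effectiveness results for the latter in dimensions above one. Undecidability for quantified array formulas with shifted indices is also known [5]. These works fix the arity or dimension. Our bounds concern the dimension itself, and in Theorem 5 the undecidability arises only on quantifying over it.

**Algebraic and automata techniques.** Shifting variables to expose a small nonzero term is a standard idea in polynomial identity testing [2, 13]. The finite-exponent part of Lemma A.3 resembles the covering argument for the Davenport constant in [3]. The step that keeps cells distinct is Bondy's argument [4]. Theorem 3 uses automata for Presburger arithmetic [15], the representation of counting functions by matrices [6], and Schützenberger's spanning argument [12].

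## 8 Limitations and Future Work

Our bounds are tight in m for fixed n and M. We do not determine the optimal dependence on n. The size bound is computable, but we give no useful estimate for it and have not implemented the procedure.

The model excludes `iota`, `reshape` and non-associative floating-point reductions. Theorem 3 also excludes symbolic strides. The negative results use `select` and Boolean connectives under the reduction, so narrower classes of max rules may still have bounds.

## 9 Conclusion

For flat tensor rewrites, a rank bound can replace bijection hints exactly when the reduction monoid is cancellative. For a fixed number of accesses, the bound is linear in the number of conditions if the monoid has finite exponent, and exponential otherwise. With linear index arithmetic, verification then reduces to finitely many scalar equations.

## A Proofs and Helper Lemmas

In A.1 and A.2, M is cancellative, Δ ∈ G is the left side minus the right side, and n and N are as in §4.3. Fix a default scalar for each input tensor. The *support* of an input is the set of cells where it differs from the default.

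### A.1 Sufficient Rank for Cancellative Reductions

**Lemma A.1.** *If Δ is nonzero for some input on a given instance, then it is nonzero for an input whose support has at most n cells.*

*Proof.* Only finitely many cells are read, so we can choose X with Δ(X) ≠ 0 whose support S is finite and minimal under inclusion. For S′ ⊆ S, let X_{S′} agree with X on S′ and take default values elsewhere. By minimality,

$$\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\Delta(X_{S'})=\Delta(X).$$

Now Δ is a signed sum of terms, each of which reads at most n cells. If |S| > n, each term ignores some cell of S, and so its alternating sum is zero. This would give Δ(X) = 0. ∎

**Lemma A.2.** *Fix s ≤ n tensor names and corresponding scalars y₁, …, y_s. There are at most N elements κ_t ∈ G with the following property. Take any instance and any distinct cells u₁, …, u_s of these tensors. On the input with value y_h at u_h and default values elsewhere,*

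$$\Delta=\sum_t\Big(\prod_{a\in P}\chi_t(a)\Big)\kappa_t. \tag{1}$$

*Here χ_t(a) is a nonnegative integer determined by t, the class of a, θ_a, and the coordinates of the cells at a. The κ_t do not depend on the instance or on the coordinates of the cells.*

*Proof.* Consider one reduction ρ. For h ≥ 1, let δ_{l,h}(i) be the indicator of α_l(i) = u_h. The cells are distinct, so δ_{l,0} = 1 − Σ_{h≥1} δ_{l,h} indicates that access l reads none of them, and hence reads a default value.

Let π range over the maps from {1, …, n_ρ} to {0, …, s} that send each access either to 0 or to a cell of its own tensor. Let y_π be the resulting tuple of values. The summand at i equals

$$\sum_{\varepsilon\in\{0,1\}^{m_\rho}}\ \sum_\pi\ \prod_j b_j^{\varepsilon_j}(1-b_j)^{1-\varepsilon_j}\ \prod_l\delta_{l,\pi(l)}\ \cdot f(\varepsilon,y_\pi).$$

Substitute the definition of δ_{l,0} and expand. The result is a combination of the monomials

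$$\prod_{j\in J}b_j\prod_{l:\,\pi(l)\ne0}\delta_{l,\pi(l)},\qquad J\subseteq\{1,\dots,m_\rho\}.$$

There are at most 2^{m_ρ}(n+1)^{n_ρ} of them. Their coefficients are fixed integer combinations of the values f(ε, y_π).

Each monomial is a product of indicators, one for each position. Its sum over i is therefore ∏_a χ_t(a), where t = (ρ, J, π) and

$$\chi_t(a)=\#\{\iota\in D(\theta_a):\ g_j(\theta_a,\iota)\text{ for all }j\in J,\ \ e_l(\theta_a,\iota)=u_{\pi(l),a}\text{ whenever }\pi(l)\ne0\}.$$

Adding over all ρ, with a minus sign for the right side, gives (1). ∎

**Lemma A.3.** *Let κ₁, …, κ_N ∈ G, and let χ₁, …, χ_N be integer-valued functions on a finite set. For a subset B, put*

$$F(B)=\sum_t\Big(\prod_{a\in B}\chi_t(a)\Big)\kappa_t.$$

*If B is minimal under inclusion with F(B) ≠ 0, then |B| ≤ N − 1. If G has finite exponent q with largest prime factor p, then also |B| < 2p ln(qN).*

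*Proof.* For any integers λ_a, minimality gives

$$\sum_t\prod_{a\in B}\big(\chi_t(a)-\lambda_a\big)\,\kappa_t=\sum_{B'\subseteq B}\ \prod_{a\in B\setminus B'}(-\lambda_a)\ F(B')=F(B)\ne0. \tag{2}$$

If B contained distinct elements a₁, …, a_N, then the choice λ_{a_t} = χ_t(a_t) would make every product on the left zero. Hence |B| ≤ N − 1.

For the second bound, choose the λ_a independently and uniformly from {0, …, q − 1}. Fix t and a prime power ℓ^w that exactly divides q. The number Y of a ∈ B for which ℓ divides χ_t(a) − λ_a is binomial with parameters |B| and 1/ℓ. By Markov's inequality,

$$\Pr[Y<w]\le 2^{w-1}\,\mathbb E[2^{-Y}]=2^{w-1}\Big(1-\frac1{2\ell}\Big)^{|B|}\le 2^{w-1}e^{-|B|/(2p)}.$$

Over the prime powers that exactly divide q, we have Σ 2^w ≤ ∏ 2^w ≤ q. So the probability that some product in (2) is not divisible by q is at most (qN/2)e^{−|B|/(2p)}.

If |B| ≥ 2p ln(qN), this probability is at most 1/2. Some choice of the λ_a then makes the left side of (2) zero, which is a contradiction. ∎

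**Proof of Theorem 2.** Take a counterexample whose support consists of s ≤ n cells, using Lemma A.1. Fix a class c.

We first choose a nonempty set Q ⊆ P_c such that the cells stay distinct when P_c is restricted to Q. Start with Q empty. While two restricted cells coincide, add a position of P_c at which they differ. Each addition increases the number of distinct restricted cells, so there are at most max(0, s − 1) additions. If Q is still empty, add any position of P_c. Then |Q| ≤ max(1, n − 1).

For B ⊆ P_c ∖ Q, restrict class c to Q ∪ B. Restrict the cells in the same way and keep their values. The resulting instance is admissible and its cells are distinct, so (1) holds with the same κ_t.

Absorb into κ_t the factors that come from Q and from the other classes. The difference of the two sides then has the form F(B) of Lemma A.3, and F(P_c ∖ Q) ≠ 0. A minimal B with F(B) ≠ 0 gives a counterexample in which c has rank |Q| + |B|. This is within the stated bounds.

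The other ranks are unchanged, so we can repeat the argument for each class. ∎

### A.2 Sufficient Sizes for Linear Rules

We use one standard fact [15]. Encode a tuple in ℤ^d in two's complement, as a word over {0,1}^d. For each L ≥ 1, the words of length L correspond bijectively to the tuples with entries in [−2^{L−1}, 2^{L−1}). From a Presburger formula, one can compute a deterministic finite automaton that accepts exactly the nonempty words encoding its solutions.

**Proof of Theorem 3.** Let k = max(1, n − 1) + N − 1. By Theorem 2 and Lemma A.1, an invalid rule has a counterexample with ranks at most k and with s ≤ n support cells. There are finitely many choices for the ranks, for s, and for the tensors containing these cells. We compute a bound for each choice and take the largest.

Fix a choice. Let z be the tuple that lists all configurations, all coordinates of the s cells, and one further integer H. Let Z be the set of z for which:

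- the instance is admissible;
- the cells are distinct;
- H bounds the absolute values of all coordinates of all elements of the domains D(θ_a), for every reduction.

The set Z is Presburger-definable. Since the domains are finite, every admissible instance with distinct cells extends to a member of Z.

Put C_t(z) = ∏_a χ_t(a) for z ∈ Z, and C_t(z) = 0 otherwise. By the formula for χ_t, the number C_t(z) counts the tuples i that satisfy a Presburger formula Ψ_t(z, i). This formula depends only on the skeleton and our fixed choice. Because z contains H, every counted i has exactly one encoding of the same length as any given encoding of z.

Take the automaton for Ψ_t. For each letter σ of the z-tracks, form the matrix that counts, for each pair of states, the letters of the i-tracks that lead from one to the other. Combine these matrices block-diagonally over t. We obtain integer matrices A_σ and O and an integer vector v such that

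$$C(z):=(C_t(z))_t=O\,A_{\sigma_L}\cdots A_{\sigma_1}v$$

whenever σ₁⋯σ_L encodes z. Also Ov = 0, since the empty word is rejected.

Let Λ_L be the ℤ-span of the vectors A_{σ_j}⋯A_{σ₁}v with 0 ≤ j ≤ L. Then

$$\Lambda_{L+1}=\Lambda_L+\sum_\sigma A_\sigma\Lambda_L.$$

An ascending chain of subgroups of a finitely generated abelian group stabilizes. So there is an L₀ with Λ_{L₀+1} = Λ_{L₀}, and we can find it by computing Hermite normal forms. By the recurrence, Λ_L = Λ_{L₀} for all L ≥ L₀.

Hence every C(z) is an integer combination of vectors C(z′), where z′ ∈ Z has entries at most 2^{L₀} in absolute value. By (1), we have Δ = Σ_t C_t(z)κ_t with κ_t independent of z. If this sum is nonzero at z, then it is nonzero at one of these z′. So 2^{L₀} is a valid bound for this choice, and it was computed from the skeleton alone. ∎

### A.3 Rules That Attain the Bounds

The semantics of `pad` in [1] permits negative edge padding. On a shape S we can therefore define

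$$\mathsf{box}(lo,hi)=\mathsf{pad}(\mathsf{const}(\mathsf{true},hi-lo),\mathsf{false},lo,S-hi,0),$$
$$\mathsf{shift}(X,\delta)=\mathsf{pad}(X,\mathsf{false},-\delta,\delta,0).$$

The first is true exactly when lo ≤ i < hi on every axis, and it contributes one condition. The second equals X[i + δ] when i + δ lies in the shape, and is false otherwise. A box on one aggregated-axis uses the full range on the others. All reductions below are over all axes.

**Proof of Theorem 4(a).** Use one aggregated-axis of size 1. Take attributes l₁, …, l_m ∈ {0, 1}, with the precondition Σ_j l_j ≤ 1 at every position. At the unique index, b_j = box(l_j, l_j + 1) is true exactly when l_j is zero at every position.

Choose v ≠ 0 in M. Reduce select(⋁_j b_j, 0, v) on the left and the constant 0 on the right. The sides differ exactly when each j has a position with l_j = 1. This is possible exactly when the rank is at least m. ∎

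**Proof of Theorem 4(b).** Put L = 2^{m+1}, and write

$$\prod_{j=1}^{L-1}(z-2^j)=\sum_{j=0}^{L-1}(-1)^{j+1}\gamma_jz^j,$$

where the γ_j are positive integers. Since the exponent is infinite, there is a v ∈ M with ∏_{j=1}^{L−1}(2^L − 2^j) · v ≠ 0.

Use aggregated-axes x₀, …, x_{m−1} and x′, all in one class. At every position, x_h has size 4^{2^h}. The axis x′ has size 2 on the left and size 1 on the right. Let b_h be box(0, 1) on x_h.

For J ⊆ {0, …, m − 1}, let ν(J) = Σ_{h∈J} 2^h. Define

$$f_{\rm left}(b)=\Big(\sum_J\gamma_{2\nu(J)+1}\prod_{h\notin J}b_h\Big)v,\qquad f_{\rm right}(b)=\Big(\sum_J\gamma_{2\nu(J)}\prod_{h\notin J}b_h\Big)v.$$

These are finite tables of elements of M, so they can be written with `select`.

At rank r, put z = 2^r. Exactly z^{2ν(J)} indices on x₀, …, x_{m−1} satisfy b_h for all h ∉ J. The axis x′ contributes a further factor z on the left and 1 on the right. Therefore

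$$\Delta=\prod_{j=1}^{L-1}(2^r-2^j)\cdot v.$$

This is zero for 1 ≤ r < L and nonzero for r = L. ∎

For the remaining proofs, M is non-cancellative. Fix v ≠ v′ and w in M with v ⊕ w = v′ ⊕ w.

**Lemma A.4.** *Let* bad *be a reduction-free Boolean expression with nonempty shape, and let* origin = box(0, 1). *Form the rule whose left side is*

$$\mathsf{reduce}\big(\oplus,\ \mathsf{select}(\mathit{bad},w,0)\oplus\mathsf{select}(\mathit{origin},v,0)\big),$$

*and whose right side is the same with v′ in place of v. The two sides differ exactly when* bad *is false at every index.*

*Proof.* If *bad* holds at j indices, the sides are v ⊕ jw and v′ ⊕ jw. These are equal for j ≥ 1 and different for j = 0. ∎

**Proof of Theorem 4(c).** Let p₁, …, p_k be distinct primes with product Π. Let X be an integer tensor with one aggregated-axis of size Π + 2. Let d be an attribute, restricted at each position to {p₁, …, p_k}. Define three tensors of size Π + 1:

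$$X_0=\mathsf{slice}(X,0,\Pi+1,1),\qquad X_1=\mathsf{slice}(X,1,\Pi+2,1),$$
$$\mathit{mask}=\mathsf{pad}(\mathsf{const}(\mathsf{true},\Pi/d+1),\mathsf{false},0,0,d-1).$$

The mask is true at i exactly when d_a divides i_a for every a. Apply Lemma A.4 to

$$\mathit{bad}=(X_1\not\equiv X_0+1)\ \vee\ (\mathit{mask}\wedge X_0\not\equiv0),$$

with congruences modulo Π. Each side has two accesses and two conditions, *mask* and *origin*.

Suppose *bad* is false everywhere. Along the diagonal, we get X[j, …, j] ≡ j for 0 ≤ j ≤ Π. Let L be the least common multiple of the d_a, so that L ≤ Π. The mask holds at (L, …, L), so Π divides L. Every one of the k primes therefore occurs among the d_a, and the rank is at least k.

Conversely, at rank k take d_a = p_a. Choose ε_a congruent to 1 modulo p_a and to 0 modulo the other primes, and set X[i] = Σ_a ε_a i_a. Then Σ_a ε_a ≡ 1 modulo Π, and X[i] ≡ 0 wherever the mask holds. So *bad* is false everywhere. ∎

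### A.4 Simulating a Counter Machine

**Proof of Theorem 5.** Each position a has attributes s_a, σ_a and η_a. The precondition is σ_a ≥ 0, 0 ≤ η_a < s_a and ω < s_a.

*The program.* Consider the following deterministic program. It has finitely many counters and one vector register z = (z_a)_a. Initially z = η, the input counter holds ω, and the other counters hold 0.

1. Simulate U on ω, counting its steps in a counter t.
2. For j = 1, …, 2t, do the following. Add the all-ones vector to z a total of 2j − 1 times, and then subtract σ. If now z_a ≥ 1 for every a, reject.
3. Accept.

After round j, the register holds

$$z_a=j^2-\sigma_aj+\eta_a. \tag{3}$$

*The rule.* Give each counter and the register its own aggregated-axis. All these axes belong to one class and have sizes s. A counter value is stored as a constant vector. The contents of all counters and the register then form one index, and we call it *in range* if it lies in this shape.

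The program is a fixed finite list of transitions (q, γ, δ, q′).

- The control states are q and q′. The accepting and rejecting states have no outgoing transitions.
- The guard γ is true, a box, or a negated box. Zero tests use box(0, 1), and the test in step 2 uses box(1, s).
- The displacement δ is zero, or ±1 on one aggregated-axis, or −σ on the register's axis.

In every other state, exactly one transition is enabled at each index.

For each control state q, take a Boolean input tensor X_q. Let q₀ be the initial state, and let *init* be the one-point box at the initial index. Let R_ω be the rule of Lemma A.4 for

$$\mathit{bad}=(\mathit{init}\wedge\neg X_{q_0})\ \vee\ X_{\rm reject}\ \vee\bigvee_{(q,\gamma,\delta,q')}\big(X_q\wedge\gamma\wedge\neg\,\mathsf{shift}(X_{q'},\delta)\big).$$

This rule is flat and linear, and it depends on ω only through a literal.

*Counterexamples correspond to accepting runs.* Suppose *bad* is false everywhere. By induction on the steps, the run stays in range, and X_q is true at each index that the run visits in state q. In particular, the run never rejects.

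The run also cannot be infinite. Step 2 terminates, and an infinite simulation in step 1 would take t out of range. So the run accepts.

Conversely, suppose the run accepts and stays in range. Let X_q be the indicator of the indices it visits in state q. Then *bad* is false everywhere.

*The rank needed to accept.* Suppose the run accepts in range at rank r. Then T = T(ω) is finite. For each j ∈ {1, …, 2T}, all the values (3) are nonnegative, and they are not all positive. So each such j is a root of the polynomial (3) at some position. A monic quadratic has at most two roots, which gives 2T ≤ 2r.

Now suppose T ≤ r. Assign numbers h_a ∈ {1, …, T} to the positions so that every value occurs. Set σ_a = 4h_a − 1 and η_a = 2h_a(2h_a − 1). Then (3) equals

$$(j-2h_a+1)(j-2h_a).$$

This is nonnegative at every integer j, and each j ∈ {1, …, 2T} is a root at some position. The intermediate values of z are also nonnegative, because the additions in a round precede the subtraction. The run is finite, so it stays in range once the s_a are large enough, and it accepts. ∎
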